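# Gallager-Exponent Preservation for Soft GRAND under Tilt Closure: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft GRAND decoder tests candidate corrections one at a time, in an order computed from the channel output. Razeghi showed that sorting them by the envelope of a family of product posteriors gives exactly Gallager's uniform-input random-coding exponent. The result concerns uniform-subset codebooks of normalized rate in $(0,1)$ on a finite-input memoryless channel whose output does not determine its input. The family must contain the conditional power tilts of the true posterior, and its Shtarkov sum must be subexponential outside a sufficiently unlikely set of outputs.

We give a short, self-contained proof for arbitrary standard Borel outputs. One change-of-measure identity between two i.i.d. laws yields both bounds, and the only probabilistic limit theorem used is the weak law of large numbers. The same identity gives the rank-moment spectrum. For generalized-Gaussian BPSK with shape and scale in compact subintervals of $(0,\infty)$, we also bound the Shtarkov sum by $O(n^2)$ at every output, so that no exceptional set is needed.

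## 1. Introduction

Guessing Random Additive Noise Decoding (GRAND) applies corrections to a reference word until it obtains a codeword [2]. Its soft version chooses the order of the corrections from the full channel output [3]. A receiver that does not know the channel can give each correction the largest probability assigned to it by a family of posteriors, and sort by that value. Razeghi [1, Theorem 13] proved that this *envelope order* has the error exponent of the matched order, and that both equal Gallager's exponent, under tilt-closure and Shtarkov-complexity conditions on the family.

Most of the work in that proof goes into the lower bound on the error probability. It first computes all positive moments of the matched rank $G_n$ and then reweights the probability law by $G_n^\rho$. The reweighted law is not a product law, so its concentration must be recovered from differentiability of the limiting moment function.

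We reweight instead by the power $-\rho$ of the tilted posterior probability of the correction. The new law is i.i.d., and its posterior is precisely the tilt that the decoder's family contains. The upper bound is then immediate. The lower bound reduces to the fact that a few corrections of small probability cannot carry most of the mass, and it holds for every order.

The paper contains the following results.

1. Theorem 2 is the exponent-preservation theorem [1, Theorem 13] at full strength. For a finite-input memoryless channel with $H(E|R)>0$, and a family satisfying the two conditions above, the envelope and matched orders have exactly Gallager's exponent under the uniform-subset ensemble at each rate $0<R_{\rm c}<1$. The hypotheses of differentiability and of $H(E|R)<1$ in [1] are not used.

2. Theorem 1 recovers the matched rank-moment spectrum and its preservation under the corresponding conditions on the family [1, Theorems 10 and 12]. It is a by-product, and the proof of Theorem 2 does not depend on it.

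3. For generalized-Gaussian BPSK, a monotonicity argument replaces the gradient, noise-tail and differentiability estimates of [1, Theorems 14 and 15]. With the same enlargement of the decoder's scale range, Theorem 3 gives exponent preservation for any compact shape interval in $(0,\infty)$. The result in [1] covers subintervals of $[1,2]$.

## 2. Related Work

The closest work is [1]. We retain its two-sided collision estimate (our Lemma 1) and the substance of its achievability argument. The latter combines the rank–mass inequality familiar from guessing [5] with Gallager's bound $\min\{1,u\}\le u^\rho$ [4]. The remaining steps change as follows.

| Step in the proof of [1, Theorem 13] | Replacement |
|---|---|
| Arıkan's inequalities and the matched spectrum (Lemma 4, Theorem 10) | Not needed |
| Slope of the spectrum at zero (Lemma 5), convexity, differentiability | Continuity of a one-letter entropy |
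| Convergence of the normalized log-rank, tilting by the rank, Chernoff bounds, local large deviations (Theorem 11) | One counting step, Lemma 2(ii) |
| Separate converse calculations in three rate regimes (Theorem 11) | One calculation, using (11) |
| Optimality of maximum-likelihood decoding (via Proposition 1) | Not needed |

Gallager proved that the random-coding exponent is tight for the average code on a discrete memoryless channel [6]. Honda derives the finer exact asymptotics of maximum-likelihood decoding with i.i.d. codebooks for general memoryless channels [7]. On discrete additive channels, Joudeh attains the random-coding exponent with a universal guessing order [8], and Miyamoto, Combes and Yang obtain ensemble-tight exponents by the method of types [9]. Large-deviation principles for guesswork are derived from its moments in [10], [11].

Girish, Motter and Telatar compute conditional guesswork tails by counting types and then solving a constrained divergence minimization [12]. Their minimizer is the law $Q_\rho$ used below. That argument requires a finite observation alphabet. Starting from $Q_\rho$ lets us omit both the type counting and the minimization.

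The individual tools used here are classical. The law $Q_\rho$ goes back at least to Gallager's study of source coding with side information [13]. A change of measure followed by the law of large numbers is the usual proof of Cramér's lower bound [14, Section 2.2], and it underlies Haroutunian's sphere-packing argument [15]. The counting step is the standard source-coding converse [16, Section 1.3], which [1] applies under the untilted law. Our contribution is to apply that step under $Q_\rho$ and to an arbitrary order, which makes the intermediate results in the table unnecessary.

## 3. Channel Model and Envelope-Ordered Soft GRAND

### 3.1 Corrections and orders

Let $(\mathcal A,\oplus)$ be an Abelian group with $2\le a<\infty$ elements. Logarithms and entropies have base $a$. The channel is stationary and memoryless, with densities $w(r|x)$ relative to a $\sigma$-finite measure $\mu$ on a standard Borel space $\mathcal R$.

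Fix a measurable reference decision $h:\mathcal R\to\mathcal A$. For a uniform input $X$ with output $R$, the *correction* is $E=X\ominus h(R)$. Write $P$ and $\mathbb E$ for probability and expectation under i.i.d. copies of $(E,R)$. Let $P_R$ be the law of $R$, and let $p(e|r)$ be a measurable version of the posterior of $E$. For any conditional pmf $v$, put $v^n(e^n|r^n)=\prod_i v(e_i|r_i)$.

An *order* assigns to each $r^n$ a bijection $G(\cdot|r^n):\mathcal A^n\to\{1,\dots,a^n\}$, measurably in $r^n$ and independently of the codebook. The decoder tests the words $(h(r_i)\oplus e_i)_{i\le n}$ by increasing rank $G(e^n|r^n)$ and outputs the first codeword. Write $G_n=G(E^n|R^n)$. The *matched order* sorts by nonincreasing $p^n(\cdot|r^n)$. Ties are always broken lexicographically.

### 3.2 Power tilts and Gallager's exponent

For $\rho\ge0$, define

$$
Z_\rho(r)=\sum_e p(e|r)^{1/(1+\rho)},\qquad
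q_\rho(e|r)=\frac{p(e|r)^{1/(1+\rho)}}{Z_\rho(r)},\qquad
\Lambda(\rho)=\log\mathbb E\big[Z_\rho(R)^{1+\rho}\big].
\tag{1}
$$

We have $1\le Z_\rho\le a$, so $0\le\Lambda(\rho)<\infty$. For $\rho>0$, the ratio $\Lambda(\rho)/\rho$ is, by definition, the Arimoto conditional Rényi entropy of order $1/(1+\rho)$.

Gallager's uniform-input function is

$$
E_0^{\rm U}(\rho)=-\log\int\Big(\frac1a\sum_x w(r|x)^{1/(1+\rho)}\Big)^{1+\rho}\mu(\mathrm dr).
$$

The pair $(E,R)$ has joint density $a^{-1}w(r|h(r)\oplus e)$. Substituting this in (1) gives $\Lambda(\rho)=\rho-E_0^{\rm U}(\rho)$. With $c=1-R_{\rm c}$, Gallager's exponent at rate $R_{\rm c}\in(0,1)$ is therefore

$$
E_r^{\rm U}(R_{\rm c})
=\sup_{0\le\rho\le1}\{E_0^{\rm U}(\rho)-\rho R_{\rm c}\}
=\sup_{0\le\rho\le1}\{\rho c-\Lambda(\rho)\}\le c<1.
\tag{2}
$$

### 3.3 The envelope order

Let $\mathcal V$ be a nonempty family of measurable conditional pmfs. Its envelope and its Shtarkov sum [17] are

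$$
m_n(e^n|r^n)=\sup_{v\in\mathcal V}v^n(e^n|r^n),\qquad
C_n(r^n)=\sum_{e^n}m_n(e^n|r^n).
$$

As in [1], $m_n$ is assumed measurable. The *envelope order* sorts by nonincreasing $m_n(\cdot|r^n)$.

**Definition 1 (Conditions on the family [1]).** The family *contains* $q_\rho$ if one of its members agrees with $q_\rho$ for $P_R$-almost every $r$. It is *$\bar\rho$-tilt closed* if it contains $q_\rho$ for all $\rho\in[0,\bar\rho]$. It satisfies the *Shtarkov condition with exponent $\kappa$* if there are measurable sets $\mathcal T_n$ and numbers $s_n=o(n)$ with

$$
C_n\le a^{s_n}\ \text{on }\mathcal T_n,\qquad
P\{R^n\notin\mathcal T_n\}\le a^{-n\kappa+o(n)}.
\tag{3}
$$

**Remark 1 (The matched order is an envelope order).** At fixed $r^n$, the value $q_\rho^n$ is a strictly increasing function of $p^n$. Thus, for each $\rho\ge0$, the matched order is the envelope order of the family $\{q_\rho\}$. This family has $C_n\equiv1$ and satisfies (3) for every $\kappa$.

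**Remark 2 (Finite-block minimax property).** The minimax statement [1, Theorem 5] is independent of what follows, and we have nothing to simplify in its proof. Briefly, at fixed $r^n$ the worst rank–posterior product over a family equals $\max_{e^n}G(e^n|r^n)m_n(e^n|r^n)$. Since $j$ corrections need $j$ distinct ranks, this is at least $\max_j j\,m_{(j)}$, where $m_{(j)}$ is the $j$th largest envelope value. Sorting by $m_n$ gives equality.

## 4. Uniform-Subset Random Coding

The codebook is a uniformly random subset of $\mathcal A^n$ of size $M_n$, and a uniformly chosen codeword is sent. Let $\overline P_e^{(n)}$ be the error probability averaged over the codebook.

**Lemma 1 (Rank and collision probability).** Let $2\le M_n\le a^n$ and $\gamma_n=(M_n-1)/(a^n-1)$. Every order satisfies

$$
\tfrac12\,\mathbb E\min\{1,\gamma_n(G_n-1)\}
\le\overline P_e^{(n)}
\le\mathbb E\min\{1,\gamma_n(G_n-1)\}.
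\tag{4}
$$

*Proof.* We may first draw and transmit a uniform word of $\mathcal A^n$, and then draw the other codewords as a uniform subset of the remaining words. In particular, $(E^n,R^n)$ has law $P$. Condition on this pair and put $u=\gamma_n(G_n-1)$.

An error occurs exactly when one of the first $G_n-1$ candidates is a codeword. Each is a codeword with probability $\gamma_n$, which gives the upper bound. Given that its predecessors are not codewords, each is a codeword with probability at least $\gamma_n$. The conditional error probability is thus at least

$$
1-(1-\gamma_n)^{G_n-1}\ge1-\exp(-u)\ge\frac{u}{1+u}\ge\tfrac12\min\{1,u\}.\qquad\square
$$

## 5. Rank Moments and Error Exponents

### 5.1 The tilted correction–observation pair

Define the probability law

$$
Q_\rho(e,\mathrm dr)=a^{-\Lambda(\rho)}\,q_\rho(e|r)\,Z_\rho(r)^{1+\rho}\,P_R(\mathrm dr).
$$

Under $Q_\rho$, the posterior of $E$ given $R$ is $q_\rho$. We also write $Q_\rho$ for the i.i.d. extension and $\mathbb E_\rho$ for its expectation.

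By (1), $p=Z_\rho^{1+\rho}q_\rho^{1+\rho}$, so the one-letter density of $P$ relative to $Q_\rho$ is $a^{\Lambda(\rho)}q_\rho^{\,\rho}$. Put $L_n=q_\rho^n(E^n|R^n)$. Every nonnegative measurable function $\varphi$ of $(E^n,R^n)$ then satisfies

$$
\boxed{\ \mathbb E[\varphi]=a^{n\Lambda(\rho)}\,\mathbb E_\rho\big[L_n^{\rho}\,\varphi\big].\ }
\tag{5}
$$

The conditional Shannon entropy of $E$ given $R$ under $Q_\rho$ is

$$
\eta_\rho=\mathbb E_\rho[-\log q_\rho(E|R)]
=\frac{\mathbb E\big[Z_\rho(R)^{1+\rho}H(q_\rho(\cdot|R))\big]}{\mathbb E\big[Z_\rho(R)^{1+\rho}\big]}\in[0,1].
\tag{6}
$$

By bounded convergence, $\eta_\rho$ is continuous in $\rho\in[0,1]$. It is positive whenever $H(E|R)>0$, because $q_\rho(\cdot|r)$ and $p(\cdot|r)$ have the same support.

**Lemma 2 (Two rank bounds).** Fix $\rho\ge0$.

(i) If $\mathcal V$ contains $q_\rho$ and $C_n\le a^{s_n}$ on $\mathcal T_n$, then the envelope order satisfies

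$$
\mathbb E\big[G_n^\rho\,\mathbf 1\{R^n\in\mathcal T_n\}\big]\le a^{n\Lambda(\rho)+\rho s_n}.
\tag{7}
$$

(ii) There are real numbers $k_n=a^{n\eta_\rho+o(n)}$ such that every sequence of orders satisfies

$$
P\{G_n>k_n\}\ge a^{n(\Lambda(\rho)-\rho\eta_\rho)+o(n)}.
\tag{8}
$$

*Proof.* (i) With $Q_\rho$-probability one, each of the first $G_n$ corrections has envelope value at least $m_n(E^n|R^n)\ge L_n$. Hence $G_nL_n\le C_n(R^n)$. Apply (5) with $\varphi=G_n^\rho\mathbf 1\{R^n\in\mathcal T_n\}$.

(ii) Under $Q_\rho$, the variable $-\log L_n$ is a sum of $n$ i.i.d. nonnegative terms with mean $\eta_\rho$. By the weak law of large numbers, the $3/4$-quantile $d_n$ of $|\log L_n+n\eta_\rho|$ is $o(n)$. Set

$$
B_n=\{a^{-n\eta_\rho-d_n}\le L_n\le a^{-n\eta_\rho+d_n}\},\qquad
k_n=\tfrac14a^{n\eta_\rho-d_n},
$$

so that $Q_\rho(B_n)\ge3/4$.

Given $R^n$, at most $k_n$ corrections have rank at most $k_n$. Each correction for which $B_n$ holds has conditional $Q_\rho$-probability at most $1/(4k_n)$. Therefore $Q_\rho(B_n\cap\{G_n\le k_n\})\le1/4$, and so $Q_\rho(B_n\cap\{G_n>k_n\})\ge1/2$. Applying (5) to the indicator of the last event gives

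$$
P\{G_n>k_n\}\ge\tfrac12\,a^{n\Lambda(\rho)-\rho(n\eta_\rho+d_n)}.\qquad\square
$$

### 5.2 Preservation under tilt closure

**Theorem 1 (Rank-moment spectrum).** For every $\rho\ge0$, the matched order satisfies

$$
\lim_{n\to\infty}\frac1n\log\mathbb E[G_n^\rho]=\Lambda(\rho).
\tag{9}
$$

If $\mathcal V$ is $\bar\rho$-tilt closed and satisfies (3) with $\kappa\ge\bar\rho$, then its envelope order satisfies (9) for every $\rho\in[0,\bar\rho]$.

*Proof.* For any order, (8) gives $\mathbb E[G_n^\rho]\ge k_n^\rho P\{G_n>k_n\}\ge a^{n\Lambda(\rho)+o(n)}$. For the envelope order, (3), (7) and $G_n\le a^n$ give

$$
\mathbb E[G_n^\rho]\le a^{n\Lambda(\rho)+o(n)}+a^{n(\rho-\kappa)+o(n)},
$$

where $\rho-\kappa\le0\le\Lambda(\rho)$. This bound uses only the tilt $q_\rho$, so by Remark 1 it also covers the matched order. $\square$

Lemma 2 and Theorem 1 do not use the uniformity of the input. They hold for any i.i.d. pairs $(E_i,R_i)$ with values in $\mathcal A\times\mathcal R$.

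**Theorem 2 (Gallager-exponent preservation).** Suppose that $H(E|R)>0$, that $0<R_{\rm c}<1$, and that $\log M_n=nR_{\rm c}+o(n)$. Let $\mathcal V$ be $1$-tilt closed and satisfy (3) with $\kappa\ge E_r^{\rm U}(R_{\rm c})$; by (2), every $\kappa>1$ qualifies. Then, under the uniform-subset ensemble, both the envelope order and the matched order satisfy

$$
\lim_{n\to\infty}-\frac1n\log\overline P_e^{(n)}
=\sup_{0\le\rho\le1}\{\rho(1-R_{\rm c})-\Lambda(\rho)\}
=E_r^{\rm U}(R_{\rm c}).
\tag{10}
$$

*Proof.* Recall that $c=1-R_{\rm c}$, and note that $\gamma_n=a^{-nc+o(n)}$.

*Upper bound on the error probability.* Let $\rho\in[0,1]$. For the envelope order, (4), the inequality $\min\{1,u\}\le u^\rho$, (7) and (3) give

$$
\begin{aligned}
\overline P_e^{(n)}
&\le\gamma_n^\rho\,\mathbb E\big[G_n^\rho\mathbf 1\{R^n\in\mathcal T_n\}\big]+P\{R^n\notin\mathcal T_n\}\\
&\le a^{-n(\rho c-\Lambda(\rho))+o(n)}+a^{-n\kappa+o(n)}.
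\end{aligned}
$$

By Remark 1, the final bound also holds for the matched order. Since $\rho$ is arbitrary and $\kappa\ge E_r^{\rm U}(R_{\rm c})$, both orders have $\liminf_n-\frac1n\log\overline P_e^{(n)}\ge E_r^{\rm U}(R_{\rm c})$.

*Lower bound on the error probability.* Choose $\rho\in[0,1]$ such that

$$
(c-\eta_\rho)^+=\rho\,(c-\eta_\rho).
\tag{11}
$$

One can take $\rho=0$ if $\eta_0\ge c$, and $\rho=1$ if $\eta_1\le c$. If neither holds, the intermediate value theorem gives a $\rho$ with $\eta_\rho=c$.

Since $\eta_\rho>0$, the numbers in Lemma 2(ii) satisfy $k_n-1=a^{n\eta_\rho+o(n)}$ for large $n$. For every sequence of orders, (4), (8) and (11) give

$$
\begin{aligned}
\overline P_e^{(n)}
&\ge\tfrac12\min\{1,\gamma_n(k_n-1)\}\,P\{G_n>k_n\}\\
&\ge a^{-n[(c-\eta_\rho)^++\rho\eta_\rho-\Lambda(\rho)]+o(n)}\\
&=a^{-n(\rho c-\Lambda(\rho))+o(n)}.
\end{aligned}
$$

By (2), $\limsup_n-\frac1n\log\overline P_e^{(n)}\le\rho c-\Lambda(\rho)\le E_r^{\rm U}(R_{\rm c})$. $\square$

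**Remark 3 (Role of the hypotheses).** For the matched order, the two bounds show that any solution $\rho\in[0,1]$ of (11) attains the supremum in (2). At a given rate it is therefore enough for $\mathcal V$ to contain this one tilt. The assumption $H(E|R)>0$ cannot be removed. If it fails, the matched rank is $1$ almost surely and the error probability is zero, while $E_r^{\rm U}(R_{\rm c})$ is finite.

## 6. Generalized-Gaussian BPSK without Exceptional Observations

Let $a=2$ and $R=(-1)^X+N$, where the independent noise $N$ has density proportional to $\exp(-|z/\sigma|^\beta)$. Take $h(r)=\mathbf 1\{r<0\}$ and put $t=\sigma^{-\beta}$. The correction posterior is

$$
v_{\beta,t}(1|r)=\frac1{1+\exp(t\,\ell_\beta(|r|))},\qquad
\ell_\beta(x)=(x+1)^\beta-|x-1|^\beta.
\tag{12}
$$

As in the usual covering bounds, such as [1, Theorem 7], we divide the parameter set into polynomially many pieces. Here the pieces depend on the observation, which makes the bound uniform.

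**Lemma 3 (Uniform Shtarkov bound).** Let $0<t_-\le t_+<\infty$. Every nonempty family contained in $\{v_{\beta,t}:\beta>0,\ t_-\le t\le t_+\}$ satisfies

$$
C_n(r^n)\le6n\big(1+n\log_2(t_+/t_-)\big)
\qquad\text{for all }n\ge1,\ r^n\in\mathbb R^n.
$$

*Proof.* First fix $r^n$ and $t$, and put $u_i(\beta)=v_{\beta,t}(1|r_i)\in(0,1/2]$. For $x\ge0$,

$$
\ell_\beta(x)=(x+1)^\beta\Big[1-\Big(\frac{|x-1|}{x+1}\Big)^\beta\Big]
$$

is a product of two nonnegative nondecreasing functions of $\beta$. Hence every $u_i$ is nonincreasing.

Partition $(0,\infty)$ according to the value of $\lfloor\sum_iu_i(\beta)\rfloor$. This gives at most $\lfloor n/2\rfloor+1\le n$ intervals. On one such interval $I$, let $\omega_i=\sup_Iu_i-\inf_Iu_i$. Because the $u_i$ are all nonincreasing, $\sum_i\omega_i$ equals the oscillation of $\sum_iu_i$ on $I$, which is at most $1$. Thus

$$
\sum_{e^n}\sup_{\beta\in I}v_{\beta,t}^n(e^n|r^n)
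\le\prod_{i=1}^n\Big(\sup_Iu_i+1-\inf_Iu_i\Big)
=\prod_{i=1}^n(1+\omega_i)\le\exp(1)<3.
$$

The Shtarkov sum over all shapes at fixed $t$ is therefore at most $3n$.

Now let $t=st'$ with $1\le s\le1+1/n$. By (12) and the convexity of $x\mapsto x^s$,

$$
v_{\beta,t}(e|r)=\frac{v_{\beta,t'}(e|r)^s}{v_{\beta,t'}(0|r)^s+v_{\beta,t'}(1|r)^s}
\le2^{s-1}v_{\beta,t'}(e|r),
$$

so $v_{\beta,t}^n\le2v_{\beta,t'}^n$. At the cost of a factor $2$, we may thus restrict $t$ to the points $t_-(1+1/n)^j$ lying in $[t_-,t_+]$. Since $(1+1/n)^n\ge2$, there are at most $1+n\log_2(t_+/t_-)$ of them. Summing the bound $3n$ over these points proves the lemma. $\square$

**Theorem 3 (Generalized-Gaussian BPSK with uncertain shape and scale).** Let $0<\beta_-\le\beta_+<\infty$, $0<\sigma_-\le\sigma_+$, and $2^{1/\beta_-}\sigma_+\le\widetilde\sigma_+<\infty$. Let $\mathcal V$ consist of the posteriors (12) with $(\beta,\sigma)\in[\beta_-,\beta_+]\times[\sigma_-,\widetilde\sigma_+]$. For every channel with parameters in $[\beta_-,\beta_+]\times[\sigma_-,\sigma_+]$, the envelope order satisfies (9) for all $\rho\in[0,1]$. It also satisfies (10) whenever $0<R_{\rm c}<1$ and $\log_2M_n=nR_{\rm c}+o(n)$.

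*Proof.* As observed in [1], tilting divides the log-odds by $1+\rho$, and so replaces $\sigma$ by $\sigma(1+\rho)^{1/\beta}$. For $\rho\in[0,1]$, this scale lies in $[\sigma_-,\widetilde\sigma_+]$. Hence $\mathcal V$ is $1$-tilt closed.

The envelope is a supremum of continuous functions of $r^n$, so it is measurable. On the decoder's parameter set, $\sigma^{-\beta}$ stays in a compact subinterval of $(0,\infty)$. Lemma 3 then gives (3) for every $\kappa$, with $\mathcal T_n=\mathbb R^n$ and $s_n=O(\log n)$. Both posterior probabilities are positive at every output, so $H(E|R)>0$. Theorems 1 and 2 now apply. $\square$

## 7. Conclusion

Under the tilt-closure and Shtarkov conditions of [1], and for positive conditional entropy, Gallager-exponent preservation follows from the collision bound (4) and the identity (5). Under the tilted law, the envelope order keeps the product of rank and posterior probability below the Shtarkov sum, while no order can fit most of the posterior mass into a short list. Choosing the tilt by (11) makes the two resulting exponents equal. For generalized-Gaussian BPSK on a compact parameter set, monotonicity in the shape verifies the Shtarkov condition at every observation.
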